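\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand\R{\mathbb{R}}
\DeclareMathOperator\conv{conv}
\DeclareMathOperator\diag{diag}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{Prop}[equation]{Proposition}
\newtheorem{Cor}[equation]{Corollary}
\theoremstyle{definition}
\newtheorem{Ex}[equation]{Example}
\newtheorem{Rem}[equation]{Remark}

\begin{document}
\title[Convex Hulls of Projections of Spectrahedra]{A Note on First Columns and Convex Hulls of Projections of Spectrahedra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Netzer and Sinn proved that the class of projections of spectrahedra is closed under convex hulls of finite unions. We give a shorter proof. It describes the convex hull directly, by summing the first columns of positive semidefinite matrices, one matrix for each set.
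\end{abstract}

\maketitle

\section{Introduction}

Let $L$ be a linear map from $\R^{1+d}$ to the real symmetric matrices of some size. It defines the \textit{spectrahedron}
$$\{a\in\R^d\mid L(1,a)\succeq 0\},$$
the set of points at which $L(1,a)$ is positive semidefinite. Any finite system of linear matrix inequalities and linear equations defines a spectrahedron: write each equation as two inequalities and form a block diagonal matrix. A \textit{projection of a spectrahedron} is its image under a map that forgets some of the coordinates. Such a set is convex, but it need not be closed.

Helton and Nie \cite[Theorem 2.2]{HN} showed that the convex hull of finitely many bounded sets of this kind is again of this kind, by a construction that goes back to Balas \cite{Ba} for polyhedra. Netzer and Sinn \cite{NS} removed the boundedness assumption. Their proof, which also appears in \cite[Appendix B]{NaS}, is the simplest earlier one that we know. It first establishes a proposition on conic hulls, by homogenizing the matrix inequality and adding $2\times2$ blocks. It then lifts the sets to an affine hyperplane, takes the Minkowski sum of their conic hulls, and identifies a section of that sum with the convex hull. Quadratic constraints similar to these blocks are used for unions of convex sets in \cite[Section 2.2]{LZV}.

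We prove the theorem of Netzer and Sinn by checking a single formula. The sets may be unbounded, non-closed or empty. The formula comes from attaching to a point $a$ the rank one matrix with first column $(1,a)$, a familiar device from moment relaxations \cite{La}.

\section{Result}

Vectors are columns, and $e=(1,0,\ldots,0)\in\R^{1+d}$. Thus $Ye$ is the first column of a symmetric matrix $Y=(y_{jk})_{0\leq j,k\leq d}$.

\begin{Prop}\label{prop}
For $i=1,\ldots,t$ let $T_i=\{a\in\R^d\mid L_i(1,a)\succeq0\}$ be a spectrahedron. Then $\conv(T_1\cup\cdots\cup T_t)$ is the set $C$ of all $x\in\R^d$ for which there are symmetric matrices $Y_1,\ldots,Y_t$ of size $1+d$ with
$$Y_1e+\cdots+Y_te=(1,x),\qquad Y_i\succeq0,\qquad L_i(Y_ie)\succeq0\qquad(i=1,\ldots,t).$$
In particular, this convex hull is a projection of a spectrahedron.
\end{Prop}

\begin{proof}
The conditions define a spectrahedron in the variables $(x,Y_1,\ldots,Y_t)$, so its projection $C$ is convex. Every $a\in T_i$ lies in $C$: take $Y_i=(1,a)(1,a)^{\top}$ and let the other matrices be zero. Hence $C$ contains the convex hull.

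Conversely, let $x\in C$. If $Y\succeq0$, then $y_{00}\geq0$ and $y_{j0}^2\leq y_{00}y_{jj}$, so the first column of $Y$ has positive first entry or is zero. We can therefore write $Y_ie=\lambda_i(1,a_i)$ with $\lambda_i\geq0$ and $a_i\in\R^d$. The conditions now give
$$\sum_i\lambda_i=1,\qquad \sum_i\lambda_ia_i=x,\qquad \lambda_iL_i(1,a_i)\succeq0.$$
So $x$ is a convex combination of the points $a_i$ with $\lambda_i>0$, and each such $a_i$ lies in $T_i$.
\end{proof}

\begin{Rem}
The underlying geometry is that of \cite{NS}. The admissible columns $Y_ie$ form the cone over $T_i$, and the inequality $y_{j0}^2\leq y_{00}y_{jj}$ is also what makes the $2\times2$ blocks there work. The simplification is in what has to be proved. One inclusion follows from a rank one matrix and convexity, with nothing to rescale and no parameter to be chosen large enough. For the other, the convex combination is read off from the first columns. No results on conic hulls, Minkowski sums or their sections are needed, and the hidden variables of a projection need no separate treatment. The price is that the number of auxiliary variables grows quadratically with $d$.
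\end{Rem}

\begin{Cor}[Netzer and Sinn]
For any projections of spectrahedra $S_1,\ldots,S_t$ in $\R^n$, the set $\conv(S_1\cup\cdots\cup S_t)$ is a projection of a spectrahedron.
\end{Cor}

\begin{proof}
After adding unused variables, we have $S_i=\pi(T_i)$ for spectrahedra $T_i$ in a common space $\R^d$, where $\pi$ keeps the first $n$ coordinates. Since $\pi$ is linear,
$$\conv(S_1\cup\cdots\cup S_t)=\pi\bigl(\conv(T_1\cup\cdots\cup T_t)\bigr).$$
The right hand side is a projection of the spectrahedron in Proposition \ref{prop}.
\end{proof}

\begin{Ex}
Take the point $T_1=\{(0,0)\}$ and the line $T_2=\{1\}\times\R$, defined by
$$L_1(\lambda,x,y)=\diag(x,-x,y,-y),\qquad L_2(\lambda,x,y)=\diag(x-\lambda,\lambda-x).$$
For a point $(x,y)$, the conditions of Proposition \ref{prop} force $Y_1e=(1-x,0,0)$ and $Y_2e=(x,x,y)$. Positive semidefinite matrices with these first columns exist precisely on
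$$\conv(T_1\cup T_2)=\{(0,0)\}\cup\bigl((0,1]\times\R\bigr).$$
Asking only that the first entries be nonnegative, as in \cite{HN}, gives the closed strip $[0,1]\times\R$. Since projections of polyhedra are closed, no finite system of non-strict linear inequalities can replace the conditions $Y_i\succeq0$.
\end{Ex}

\end{document}
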